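\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Eo}{\mathsf{E}_{\mathrm{opt}}}
\newcommand{\Eu}{\mathsf{E}_{\mathrm{univ}}}
\newcommand{\Es}{\mathsf{E}_{\mathrm{sand}}}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Strong Converse for Privacy Amplification\\ with Arbitrary Hash Functions}
\author{Claude}
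\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a one-shot strong converse for privacy amplification against finite-dimensional quantum side information, in trace distance, that holds for every hash function. For a class of sources that includes independent bits with arbitrary qubit side information and the Bell-diagonal sources of qubit key distribution, it is the Petz--R\'enyi bound of Shen, Gao and Cheng with the universality assumption removed and the prefactor $4$ replaced by $1$. For i.i.d.\ sources in this class, this determines the strong converse exponent optimized over all hash functions, at every rate. For general i.i.d.\ sources we give a regularized formula for this exponent, and we show that it can be strictly smaller than the exponent of universal hashing. Among alphabet sizes and dimensions at least two, the exponents agree for all sources and rates only in the case of a bit and a qubit. With three or more symbols they differ for generic sources. Finally, for an explicit family of sources the optimal exponent is given by the sandwiched R\'enyi conditional entropy on an interval of rates. The same family shows that the factor $1/2$ in the general bound of Salzmann and Datta cannot be increased.
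\end{abstract}
\maketitle

\section{Introduction}

\emph{Privacy amplification} turns a partially secret string into a key that is nearly uniform and nearly independent of an adversary \cite{Ren05,Dup21}. If the key rate exceeds the conditional entropy of the source, the trace distance from an ideal key tends to one exponentially fast \cite{SGC22,SD22}. The exponent is now known when the hash function is drawn from a universal family \cite{RC26,CGLQ26}. Such a result concerns one type of protocol, and it leaves open whether a function adapted to the source does better. This paper studies the strong converse for all hash functions.

Alice and Eve share a classical-quantum state, or \emph{source},
\[
\rho_{XE}=\sum_{x\in\X}|x\rangle\langle x|\otimes\rho_x,\qquad \rho_x:=p_X(x)\rho_E^x,\qquad \rho_E=\sum_x\rho_x .
\]
All alphabets and dimensions are finite. Alice applies a function $f:\X\to\Z$, and the security criterion is
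\[
\varepsilon(f):=\frac12\Big\|\mathcal R^f(\rho_{XE})-\frac{\one_Z}{|\Z|}\otimes\rho_E\Big\|_1,
\qquad \mathcal R^f(\rho_{XE}):=\sum_x|f(x)\rangle\langle f(x)|\otimes\rho_x .
\]
A random function $h$ is \emph{strongly $2$-universal} if its values are uniform and pairwise independent. For such $h$, the main theorem of Shen, Gao and Cheng \cite[Theorem 1]{SGC22} reads, after a change of parameter,
\begin{equation}\label{eq:SGC}
\mathbb E_h\,\varepsilon(h)\ge1-4\,\e^{-(1-\alpha)(\log|\Z|-H^\downarrow_\alpha(X|E)_\rho)},\qquad\alpha\in(0,1),
\end{equation}
where $H^\downarrow_\alpha$ is the Petz--R\'enyi conditional entropy.

Our first result (Theorem~\ref{theo:sc}) is that, for every source and \emph{every} function $f$,
\begin{equation}\label{eq:main}
\varepsilon(f)\ge1-\e^{-(1-\alpha)(\log|\Z|-H^\sharp_\alpha(X|E)_\rho)},\qquad\alpha\in(0,1).
\end{equation}
The quantity $H^\sharp_\alpha$ is defined variationally in Section~\ref{sec:notation}. It is subadditive, and it lies between the Petz and the sandwiched conditional entropies. The main point is that $H^\sharp_\alpha=H^\downarrow_\alpha$ on the following class.

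\begin{defn}[The class $\T$]
Let $\T$ be the smallest class of sources that contains
\begin{enumerate}
\item[(T1)] all sources in which the $\rho_x$ commute;
\item[(T2)] all sources with $|\X|=\dim E=2$, with any prior and any mixed states;
\item[(T3)] all sources with uniform $X$ and pure states $\psi_x$ such that $\langle\psi_x|\psi_y\rangle$ is the same real number for all $x\ne y$;
\end{enumerate}
and is closed under isometries on $E$, tensor products, and flagged mixtures $\rho_x=\bigoplus_jq_j\rho_x^{(j)}$, where $q$ is a probability distribution.
\end{defn}

On $\T$, therefore, \eqref{eq:SGC} holds for each individual function, with prefactor $1$. This covers Bell-diagonal collective attacks on the BB84 and six-state protocols (Section~\ref{sec:QKD}).

For the i.i.d.\ source $\rho_{XE}^{\otimes n}$ and a rate $R>0$, let $\varepsilon_n(R)$ be the minimum of $\varepsilon(f)$ over all $f:\X^n\to\Z$ with $|\Z|=\lfloor\e^{nR}\rfloor$. We compare the optimal exponent with that of universal hashing:
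\[
\Eo(R):=\lim_{n\to\infty}-\frac1n\log\big(1-\varepsilon_n(R)\big),\qquad
\Eu(R):=\sup_{0<\alpha<1}(1-\alpha)\big(R-H^\downarrow_\alpha(X|E)_\rho\big).
\]
A smaller exponent corresponds to a better protocol. Theorem~\ref{theo:exp} shows that the limit exists for every source and expresses it by a regularized formula. Corollary~\ref{coro:exact} gives the single-letter answer
\[
\Eo(R)=\Eu(R)\quad
\begin{cases}
\text{at every rate}, &\text{if }\rho_{XE}\in\T,\\
\text{above a critical rate}, &\text{if }|\X|=2\text{, in any dimension}.
\end{cases}
\]

Some restriction on the source is necessary. Theorem~\ref{theo:gap} proves that $\Eo(R)<\Eu(R)$ at suitable rates for generic sources with $|\X|\ge3$ and $\dim E\ge2$, and also for a binary source with $\dim E=3$. For example, if Eve holds one of the qubit states $|0\rangle,|+\rangle,|{+i}\rangle$ with equal probabilities, the inequality is strict at every $R>H(X|E)_\rho$. So neither of the two sizes in (T2) can be increased. Lastly, Theorem~\ref{theo:family} gives a family for which $\Eo$ equals the sandwiched analogue of $\Eu$ on an interval of rates, and in which the ratio $\Eo/\Eu$ comes arbitrarily close to $1/2$.

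Section~\ref{sec:notation} fixes notation. Section~\ref{sec:sc} proves the one-shot bound, Section~\ref{sec:exp} treats the optimal exponent, and Section~\ref{sec:QKD} applies both to key distribution. Section~\ref{sec:gap} contains the separations and Section~\ref{sec:conclusion} concludes. Several proofs are placed in Appendix~\ref{sec:proofs}.

\subsection{Comparison with earlier results}

Regula and Cheng \cite{RC26} and Cheng, Gao, Li and Qiu \cite{CGLQ26} showed that the exponent $\Eu$ obtained from \eqref{eq:SGC} is exact for universal hashing. Their converse bounds are averages over a universal family. We use their theorem for the achievability part of Theorem~\ref{theo:exp}.

For arbitrary functions, Salzmann and Datta \cite[Theorem 3]{SD22} proved
\begin{equation}\label{eq:SD}
\liminf_{n\to\infty}-\frac1n\log\big(1-\varepsilon_n(R)\big)\ge\frac12\Eu(R).
\end{equation}
They noted that a conjectured monotonicity of a smooth min-entropy would remove the factor $1/2$ \cite[Remark 5]{SD22}. We remove it on $\T$, and we show that it is the best constant valid for all sources. A second bound for arbitrary functions is \eqref{eq:main} with the sandwiched entropy in place of $H^\sharp_\alpha$. It follows from standard trace inequalities (compare \cite{LWD16}), and we regard it, and with it the case (T1), as known. Our bound is never weaker, and on $\T$ its exponent can be almost twice as large (Section~\ref{sec:QKD}).

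Exact exponents over all functions are known for fidelity criteria \cite{LY24,RT26b}, but these do not determine the trace-distance exponent. It has been observed that converses valid for all functions can be weaker for quantum than for classical side information; see \cite[Section II.3]{RC26} and \cite{Renes18,RT26a}. A related failure of the union bound at the level of exponents occurs in composite hypothesis testing \cite{MSW22}. To our knowledge, $\Eo$ had not been determined for the noncommuting sources considered here.

\section{Notation and Information Quantities}\label{sec:notation}

Logarithms are natural, and powers of positive operators are taken on their supports. We always write $s=1-\alpha$, with $\alpha\in(0,1)$ unless an endpoint is explicitly included. For $\bx\in\X^n$ put $\rho_\bx:=\bigotimes_i\rho_{x_i}$. The Petz and sandwiched conditional entropies are given by
\begin{align*}
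sH^\downarrow_\alpha(X|E)_\rho&=\Lambda(s):=\log\sum_x\Tr[\rho_x^{\alpha}\rho_E^s],\\
s\widetilde H^\downarrow_\alpha(X|E)_\rho&=\widetilde\Lambda(s):=\log\sum_x\Tr\big[(\rho_E^{s/2\alpha}\rho_x\rho_E^{s/2\alpha})^\alpha\big].
\end{align*}
Spectral decomposition shows that $\Lambda$, on $[0,1]$, is the cumulant generating function of a random variable with finitely many values. Hence it is smooth, and either linear or strictly convex. Moreover $\Lambda(0)=0$ and $\Lambda'(0)=H(X|E)_\rho$. The \emph{critical rate} is $R_{\mathrm c}:=\Lambda'(1)$, and we have
\[
\Eu(R)=\max_{0\le s\le1}\{sR-\Lambda(s)\},\qquad \Es(R):=\sup_{0<s<1}\{sR-\widetilde\Lambda(s)\}.
\]

An \emph{ensemble} $(\omega_x;w)$ consists of positive semidefinite operators $\omega_x$, $x\in\X$, and a \emph{weight} $w\ge0$, all on one finite-dimensional space. No normalization is imposed. Its \emph{cost} is
\[
c(\omega_x;w):=\sum_x\Tr\big[(w^{1/2\alpha}\omega_xw^{1/2\alpha})^\alpha\big].
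\]
If $w$ commutes with every $\omega_x$, the cost equals $\sum_x\Tr[w\,\omega_x^\alpha]$.

\begin{defn}[Domination]
Fix $\alpha$. For two ensembles, possibly on different spaces, write $(\rho_x;\tau)\preceq(\omega_x;w)$ if
\begin{equation}\label{eq:dom}
\Tr\Big[(\kappa\otimes\tau)\Big(\sum_xg_x\otimes\rho_x\Big)^\alpha\Big]\le
\Tr\Big[(\kappa\otimes w)\Big(\sum_xg_x\otimes\omega_x\Big)^\alpha\Big]
\end{equation}
for every finite-dimensional space $K$ and all operators $\kappa,g_x\ge0$ on $K$. Set
\[
H^\sharp_\alpha(X|E)_\rho:=\frac1s\log\inf\big\{c(\omega_x;w):(\rho_x;\rho_E^s)\preceq(\omega_x;w)\big\}.
\]
\end{defn}

The space $K$ makes the relation stable under tensor products, as in the theory of completely bounded norms \cite{DJKR06}.

We use the following known results.
\begin{enumerate}
\item[(F1)] For states $\rho,\sigma$ and $s\in[0,1]$, $1-\frac12\|\rho-\sigma\|_1\le\Tr[\rho^{1-s}\sigma^s]$ \cite[Theorem 2]{ANSV08}.
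\item[(F2)] For $A,B,w\ge0$, we have $\Tr[wA^\alpha]\le\Tr[(w^{1/2\alpha}Aw^{1/2\alpha})^\alpha]$ (Araki--Lieb--Thirring) and $\Tr[(A+B)^\alpha]\le\Tr[A^\alpha]+\Tr[B^\alpha]$ (Rotfel'd); see \cite{Bha97}.
\item[(F3)] The function $t^\alpha$ is operator monotone, and $t^{-s}$ is operator convex for $s\in(0,1]$ \cite{Bha97}. Consequently $\Psi(A)^{-s}\le\Psi(A^{-s})$ for $A>0$ and every unital positive map $\Psi$ \cite{Choi74}.
\item[(F4)] For every source and $R>0$, if $\frac1n\log|\Z_n|\to R$ and $h_n:\X^n\to\Z_n$ is a uniformly random function, then $-\frac1n\log(1-\mathbb E\,\varepsilon(h_n))\to\Eu(R)$; see \cite[Theorem 19 and Table I]{CGLQ26} and \cite[Eq.~(10)]{RC26}.
\end{enumerate}

\section{Strong Converse for Arbitrary Hash Functions}\label{sec:sc}

The proof of \eqref{eq:SGC} in \cite{SGC22} uses pairwise independence to average over the inputs that collide with a given input. A fixed function offers no such average. We instead compare the source with an ensemble for which collisions are controlled by (F2).

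\begin{theo}[One-shot strong converse]\label{theo:sc}
For every source $\rho_{XE}$, every function $f:\X\to\Z$ and every $\alpha\in(0,1)$, we have $H^\downarrow_\alpha(f(X)|E)\le H^\sharp_\alpha(X|E)_\rho$ and
\[
\varepsilon(f)\ge1-\e^{-(1-\alpha)(\log|\Z|-H^\sharp_\alpha(X|E)_\rho)}.
\]
Moreover:
\begin{enumerate}
\item[(i)] $H^\downarrow_\alpha(X|E)_\rho\le H^\sharp_\alpha(X|E)_\rho\le\widetilde H^\downarrow_\alpha(X|E)_\rho$;
\item[(ii)] $H^\sharp_\alpha(XX'|EE')_{\rho\otimes\rho'}\le H^\sharp_\alpha(X|E)_\rho+H^\sharp_\alpha(X'|E')_{\rho'}$;
\item[(iii)] $H^\sharp_\alpha(X|E)_\rho=H^\downarrow_\alpha(X|E)_\rho$ whenever $\rho_{XE}\in\T$.
\end{enumerate}
\end{theo}

By averaging, the bound also holds for a random hash function with any distribution. Parts (ii) and (iii) give a bound at every blocklength.

\begin{coro}[Finite blocklength]\label{coro:n}
For every $n$, every $f:\X^n\to\Z$ applied to $\rho_{XE}^{\otimes n}$, and $R=\frac1n\log|\Z|$,
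\[
\varepsilon(f)\ge1-\e^{-n\sup_{0<\alpha<1}(1-\alpha)(R-H^\sharp_\alpha(X|E)_\rho)}.
\]
If $\rho_{XE}\in\T$, then $\varepsilon(f)\ge1-\e^{-n\Eu(R)}$.
\end{coro}

Call an ensemble $(\rho_x;\tau)$ \emph{tight} if it is dominated by an ensemble of cost $\sum_x\Tr[\tau\rho_x^\alpha]$. If $\tau$ commutes with every $\rho_x$, the ensemble is tight, because it dominates itself. The proof of Theorem~\ref{theo:sc} needs three lemmas.

\begin{lemm}[Closure properties]\label{lemm:closure}
Domination is preserved by tensor products, and the cost is multiplicative. Tightness is preserved by tensor products, by direct sums over a common alphabet, and by multiplying all $\rho_x$ by one nonnegative constant. If $(\rho_x;\tau_j)$ is tight and $c_j\ge0$ for each $j$, then $(\rho_x;\sum_jc_j\tau_j)$ is tight.
\end{lemm}

\begin{proof}
Let $(\rho_x;\tau)\preceq(\omega_x;w)$ and $(\rho'_y;\tau')\preceq(\omega'_y;w')$, and take $\kappa,g_{xy}\ge0$. Apply \eqref{eq:dom} for the first pair with the auxiliary operators $\kappa\otimes\tau'$ and $\sum_yg_{xy}\otimes\rho'_y$. Then apply it for the second pair with $\kappa\otimes w$ and $\sum_xg_{xy}\otimes\omega_x$. This gives
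\[
(\rho_x\otimes\rho'_y;\tau\otimes\tau')\preceq(\omega_x\otimes\omega'_y;w\otimes w').
\]
Both the cost and $\sum_x\Tr[\tau\rho_x^\alpha]$ are multiplicative. These two quantities and both sides of \eqref{eq:dom} are additive under direct sums, homogeneous of degree $\alpha$ in the operators, and homogeneous of degree one in the weight. Finally, the left side of \eqref{eq:dom} is linear in $\tau$. So if $(\omega^j_x;w_j)$ witnesses the tightness of $(\rho_x;\tau_j)$, then $(\bigoplus_j\omega^j_x;\bigoplus_jc_jw_j)$ witnesses that of $(\rho_x;\sum_jc_j\tau_j)$.
\end{proof}

\begin{lemm}[Two qubit states]\label{lemm:qubit}
For every source of type {\rm(T2)}, the ensemble $(\rho_x;\rho_E^s)$ is tight.
\end{lemm}

\begin{proof}
Let $P_x$ be a rank-one eigenprojection for the largest eigenvalue of $\rho_x$, $x\in\{0,1\}$. In dimension two, $\rho_x$ is a nonnegative combination of $\one$ and $P_x$. If $\rho_E$ has eigenvalues $\lambda_1>\lambda_2\ge0$, then
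\[
\rho_E^s=\frac{\lambda_1\lambda_2^s-\lambda_2\lambda_1^s}{\lambda_1-\lambda_2}\,\one+\frac{\lambda_1^s-\lambda_2^s}{\lambda_1-\lambda_2}\,(\rho_0+\rho_1),
\]
and both coefficients are nonnegative. If the eigenvalues coincide, $\rho_E^s$ is a multiple of $\one$. In either case $\rho_E^s$ is a nonnegative combination of $\one$, $P_0$ and $P_1$. The weight $\one$ gives a tight ensemble. By Lemma~\ref{lemm:closure} and symmetry, it remains to treat the weight $P_0$.

Let $\{|e_1\rangle,|e_2\rangle\}$ be an eigenbasis of $\rho_1$, and put
\[
\omega_0:=\|\rho_0\|_\infty\one\ge\rho_0,\qquad\omega_1:=\rho_1,\qquad w:=\sum_i\langle e_i|P_0|e_i\rangle\,|e_i\rangle\langle e_i|.
\]
Given $\kappa,g_0,g_1\ge0$, write $\Omega:=g_0\otimes\omega_0+g_1\otimes\omega_1$. Then
\[
\Tr\big[(\kappa\otimes P_0)(g_0\otimes\rho_0+g_1\otimes\rho_1)^\alpha\big]
\overset{(a)}\le\Tr[(\kappa\otimes P_0)\Omega^\alpha]
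\overset{(b)}=\Tr[(\kappa\otimes w)\Omega^\alpha].
\]
Here (a) is operator monotonicity, and (b) holds because $\Omega$ is block diagonal with respect to $\{|e_i\rangle\}$. Thus $(\rho_x;P_0)\preceq(\omega_x;w)$. Since $w$ commutes with $\omega_0$ and $\omega_1$,
\[
c(\omega_x;w)=\|\rho_0\|_\infty^\alpha+\Tr[P_0\rho_1^\alpha]=\sum_x\Tr[P_0\rho_x^\alpha].\qedhere
\]
\end{proof}

\begin{lemm}[Equiangular pure states]\label{lemm:equi}
For every source of type {\rm(T3)}, the ensemble $(\rho_x;\rho_E^s)$ is tight.
\end{lemm}

Lemma~\ref{lemm:equi} is proved in Appendix~\ref{sec:proof_equi}.

\begin{proof}[Proof of Theorem~\ref{theo:sc}]
Let $(\rho_x;\rho_E^s)\preceq(\omega_x;w)$. Put $A_z:=\sum_{x\in f^{-1}(z)}\rho_x$ and $\Omega_z:=\sum_{x\in f^{-1}(z)}\omega_x$. Then
\begin{align*}
|\Z|^s\big(1-\varepsilon(f)\big)&\overset{(a)}\le\sum_z\Tr[\rho_E^sA_z^\alpha]
\overset{(b)}\le\sum_z\Tr[w\,\Omega_z^\alpha]\\
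&\overset{(c)}\le\sum_z\Tr\big[(w^{1/2\alpha}\Omega_zw^{1/2\alpha})^\alpha\big]
\overset{(d)}\le c(\omega_x;w).
\end{align*}
Here (a) is (F1); (b) is \eqref{eq:dom} with $K=\mathbb C$, $\kappa=1$, and $g_x$ the indicator of $f(x)=z$; and (c), (d) are the two inequalities in (F2). The right side of (a) is $\e^{sH^\downarrow_\alpha(f(X)|E)}$. Taking the infimum over $(\omega_x;w)$ proves the first two assertions.

The identity function $f$ gives the lower bound in (i), and the choice $(\omega_x;w)=(\rho_x;\rho_E^s)$ gives the upper bound. Part (ii) follows from the first sentence of Lemma~\ref{lemm:closure}.

For (iii), the ensemble $(\rho_x;\rho_E^s)$ is tight for (T1) by commutativity, and for (T2) and (T3) by Lemmas~\ref{lemm:qubit} and \ref{lemm:equi}. Isometries do not affect tightness. Lemma~\ref{lemm:closure} covers tensor products, and it covers flagged mixtures because for these $\rho_E^s=\bigoplus_jq_j^s(\rho_E^{(j)})^s$. Hence $H^\sharp_\alpha\le H^\downarrow_\alpha$ on $\T$, and (i) gives equality.
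\end{proof}

\section{The Optimal Strong Converse Exponent}\label{sec:exp}

For a function $g$ on $\X^m$, let $\Lambda_g$ denote the function $\Lambda$ of the source $\mathcal R^g(\rho_{XE}^{\otimes m})$. Define
\[
\Lambda^\infty(s):=\sup_{m\ge1}\ \max_g\ \frac1m\Lambda_g(s),\qquad s\in[0,1].
\]
This function is convex and lower semicontinuous, being a supremum of continuous convex functions. Since $\Lambda_g(0)=0$ and $\Lambda_g(1)\le m\log|\X|$, it satisfies $\Lambda(s)\le\Lambda^\infty(s)\le s\log|\X|$. By Theorem~\ref{theo:sc},
\begin{equation}\label{eq:chain}
\Lambda(s)\le\Lambda^\infty(s)\le sH^\sharp_{1-s}(X|E)_\rho\le\widetilde\Lambda(s),\qquad s\in(0,1).
\end{equation}

\begin{theo}[Regularized formula]\label{theo:exp}
For every source and every $R>0$, the limit defining $\Eo(R)$ exists, and
\[
\Eo(R)=\max_{0\le s\le1}\{sR-\Lambda^\infty(s)\}.
\]
\end{theo}

\begin{proof}
The maximum is attained by semicontinuity. By (F1), $1-\varepsilon_n(R)\le\lfloor\e^{nR}\rfloor^{-s}\e^{n\Lambda^\infty(s)}$ for every $s\in[0,1]$. This gives the required bound on the lower limit.

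For the other direction, fix $g$ on $\X^m$. Apply $g$ to $\lfloor n/m\rfloor$ disjoint blocks, ignore the remaining symbols, and hash the result with a uniformly random function. Eve's remaining systems are independent of the rest and do not change the trace distance. Some realization of the hash is at least as good as the average. We apply (F4) to $\mathcal R^g(\rho_{XE}^{\otimes m})$ at rate $mR$, along each residue class of $n$ modulo $m$, and then optimize over $g$. This yields
\[
\limsup_{n\to\infty}-\frac1n\log\big(1-\varepsilon_n(R)\big)\le\inf_{F\in\mathcal K}\ \max_{0\le s\le1}\{sR-F(s)\},
\]
where $\mathcal K$ is the closure in $C[0,1]$ of the set of all functions $\Lambda_g/m$.

Because $\Lambda_{g\times g'}=\Lambda_g+\Lambda_{g'}$, the latter set is closed under rational convex combinations, so $\mathcal K$ is convex. The expression $sR-F(s)$ is continuous, concave in $s$ and affine in $F$, and $[0,1]$ is compact. By Sion's minimax theorem \cite{Sion58} the infimum and the maximum may be exchanged, which completes the proof.
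\end{proof}

\begin{coro}[Single-letter exponents]\label{coro:exact}
Let $R>0$. Then $\Eo(R)=\Eu(R)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\rho_{XE}\in\T$;
\item[(b)] $|\X|=2$, $E$ has any finite dimension, and $R\ge R_{\mathrm c}$.
\end{enumerate}
\end{coro}

\begin{proof}
We always have $\Eo\le\Eu$, since $\Lambda^\infty\ge\Lambda$. Part (a) then follows from Corollary~\ref{coro:n}. In case (b), $\Eu(R)=R-\Lambda(1)$, so it suffices to prove
\begin{equation}\label{eq:endpoint}
\Lambda^\infty(1)=\Lambda(1)\qquad\text{whenever }|\X|=2.
\end{equation}
Let $\Pi_x$ and $\Pi_\bx$ be the support projections of $\rho_x$ and $\rho_\bx$. For $B\subseteq\{0,1\}^n$ let $\Pi_B$ be that of $\sum_{\bx\in B}\rho_\bx$. Fix $\by\in\{0,1\}^n$. Define $\Pi^\by_\bx\ge\Pi_\bx$ by replacing the factor $\Pi_{x_i}$ with $\one$ at each position where $x_i=y_i$.

At position $i$ only $\one$ and $\Pi_{1-y_i}$ now occur, so the projections $\Pi^\by_\bx$ commute as $\bx$ varies. Hence $\Pi_B\le\sum_{\bx\in B}\Pi^\by_\bx$, and
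\[
\Tr[\rho_\by\Pi_B]\le\sum_{\bx\in B}\Tr[\rho_\by\Pi^\by_\bx]=\sum_{\bx\in B}\Tr[\rho_\by\Pi_\bx].
\]
Summing over $\by$ and over the fibres $B$ of a function $g$ gives $\Lambda_g(1)\le n\Lambda(1)$.
\end{proof}

\section{Application: quantum key distribution}\label{sec:QKD}

Suppose that Alice and Bob share $n$ copies of a Bell-diagonal state
\[
\sum_{u,v\in\mathbb Z_k}q(u,v)|\Phi_{uv}\rangle\langle\Phi_{uv}|,\qquad|\Phi_{uv}\rangle=k^{-1/2}\sum_x\e^{2\pi ivx/k}|x,x+u\rangle .
\]
Eve holds a purification, and Alice measures in the computational basis. The resulting source is
\[
\rho_x=\bigoplus_u\frac{q(u)}k|\psi_{x|u}\rangle\langle\psi_{x|u}|,\qquad|\psi_{x|u}\rangle=\sum_v\sqrt{q(v|u)}\,\e^{2\pi ivx/k}|v\rangle .
\]

\begin{coro}[Bell-diagonal sources]
Assume that $q(u,1)=\dots=q(u,k-1)$ for each $u$. This holds for every $q$ if $k=2$, and for depolarizing noise if $k$ is arbitrary. Then, for every $R>0$,
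\[
\Eo(R)=\max_{0\le s\le1}\Big\{s(R-\log k)-\log\sum_{u,v}q(u,v)\,q(v|u)^s\Big\}.
\]
At every blocklength $n$, every function with $\log|\Z|=nR$ satisfies $\varepsilon(f)\ge1-\e^{-n\Eo(R)}$.
\end{coro}

\begin{proof}
For $x\ne y$ we have $\langle\psi_{x|u}|\psi_{y|u}\rangle=q(0|u)-q(1|u)$. So the source is a flagged mixture of sources of type (T3). The state $\rho_E$ is diagonal with entries $q(u,v)$, which gives $\e^{\Lambda(s)}=k^s\sum_{u,v}q(u,v)q(v|u)^s$. Now apply Corollaries~\ref{coro:n} and \ref{coro:exact}.
\end{proof}

For example, take $k=2$, no bit errors, phase error probability $\delta\in(0,1/2)$, and $R=\log2$. Then
\[
\Eo(R)=-\log\big(\delta^2+(1-\delta)^2\big)=2\delta+O(\delta^2).
\]
In comparison, \eqref{eq:SD} and the sandwiched bound $\Es(R)=-\log(1-\delta)$ each give $\delta+O(\delta^2)$.

When $k=2$, Alice may also pass each bit through a binary channel before hashing. The source is then a flagged mixture of sources of type (T2), so Corollaries~\ref{coro:n} and \ref{coro:exact} still apply.

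\section{Suboptimality of Universal Hashing}\label{sec:gap}

We now show that the universality assumption in \eqref{eq:SGC} cannot be dropped for general sources, even at the price of a subexponential prefactor. Write $d=\dim E$.

\begin{theo}[Strict separation]\label{theo:gap}
The inequality $\Eo(R)<\Eu(R)$ holds in the following cases.
\begin{enumerate}
\item[(a)] Suppose that two of the operators, $\rho_0$ and $\rho_1$, have rank one and that $\Tr[\rho_E\rho_0\rho_1]\notin\mathbb R$. Then it holds for all $R>H(X|E)_\rho$, with at most $d-2$ exceptions.
\item[(b)] Fix $|\X|\ge3$ and $d\ge2$. For a residual, and hence dense, set of sources, the interval $(H(X|E)_\rho,R_{\mathrm c})$ is nonempty and the inequality holds on an open dense subset of it.
\item[(c)] It holds for some source with $|\X|=2$ and $d=3$, at some rate.
\end{enumerate}
Consequently, for given sizes $|\X|,d\ge2$, we have $\Eo=\Eu$ for all sources and all rates if and only if $|\X|=d=2$.
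\end{theo}

The next theorem shows how large the separation can be.

\begin{theo}[Sharpness of the general bounds]\label{theo:family}
Let $L\ge2$ and $\frac1{L+1}<p<\frac12$. Let $X=(b,j)$ be uniform on $\{0,1\}\times\{1,\dots,L\}$, and let Eve hold
\[
|\psi_{b,j}\rangle=\sqrt{1-p}\,|j\rangle+(-1)^b\sqrt p\,|0\rangle\in\mathbb C^{L+1}.
\]
\begin{enumerate}
\item[(a)] There is $R_0>H(X|E)_\rho$ such that $\Eo(R)=\Es(R)<\Eu(R)$ whenever $H(X|E)_\rho<R<R_0$.
\item[(b)] For $L=\lceil p^{-2}\rceil$ and $R=\log2L$, the ratio $\Eo(R)/\Eu(R)$ tends to $1/2$ as $p\to0$.
\end{enumerate}
\end{theo}

Theorem~\ref{theo:family} is proved in Appendix~\ref{sec:proof_family}. To prove Theorem~\ref{theo:gap}, we show that merging just two input strings can increase the Petz conditional entropy.

\begin{lemm}[Merging two inputs]\label{lemm:merge}
Let $s\in(0,1]$ and $A,B,\tau\ge0$. Let $A=\sum_ia_iP_i$ and $B=\sum_jb_jQ_j$ be spectral decompositions over the nonzero eigenvalues. Define
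\[
W:=\sum_{i,j}\mu(a_i,b_j)\Tr[\tau P_iQ_j],\qquad\mu(a,b):=\frac{ab^\alpha-ba^\alpha}{a-b}>0,\qquad\mu(a,a):=sa^\alpha .
\]
Then $\Tr[\tau(A+B)^\alpha]\ge\Tr[\tau A^\alpha]+\Tr[\tau B^\alpha]-2\re W$.
\end{lemm}

The proof is in Appendix~\ref{sec:proof_merge}. For distinct strings $\bx,\bx'\in\X^n$, let $W(\bx,\bx')$ be this quantity for $A=\rho_\bx$, $B=\rho_{\bx'}$ and $\tau=(\rho_E^s)^{\otimes n}$. The function $g$ that identifies $\bx$ with $\bx'$ and is otherwise injective shows that
\begin{equation}\label{eq:test}
\re W(\bx,\bx')<0\quad\Longrightarrow\quad\Lambda^\infty(s)>\Lambda(s).
\end{equation}
In Appendix~\ref{sec:proof_mixed} we use this criterion to prove the following.

\begin{lemm}[Mixed-state separations]\label{lemm:mixed}
Fix $s\in(0,1)$.
\begin{enumerate}
\item[(i)] For fixed $|\X|\ge3$ and $d\ge2$, the sources with $\Lambda^\infty(s)>\Lambda(s)$ form an open dense set.
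\item[(ii)] Some source with $|\X|=2$ and $d=3$ has $\Lambda^\infty(s)>\Lambda(s)$.
\end{enumerate}
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:gap}]
If $s$ attains the maximum in Theorem~\ref{theo:exp}, then $\Eo(R)=sR-\Lambda^\infty(s)\le sR-\Lambda(s)\le\Eu(R)$. Therefore
\begin{equation}\label{eq:crit}
\Eo(R)=\Eu(R)\ \Longrightarrow\ \Lambda^\infty(s)=\Lambda(s)\text{ for some maximizer $s$ of }sR-\Lambda(s).
\end{equation}

(a) Let $P_0,P_1$ be the support projections of $\rho_0,\rho_1$, and let $z(s):=\Tr[\rho_E^sP_0P_1]$. Then $W(0^n,1^n)$ is a positive multiple of $z(s)^n$. Every nonreal number has a power with negative real part. By \eqref{eq:test}, $\Lambda^\infty(s)>\Lambda(s)$ for every $s\in(0,1]$ with $\im z(s)\ne0$.

The function $\im z(s)$ is a real linear combination of at most $d$ exponentials $\lambda^s$, and it is nonzero at $s=1$. It therefore has at most $d-1$ real zeros, one of which is $s=0$. For $R>H(X|E)_\rho$ the point $s=0$ is not a maximizer. By \eqref{eq:crit}, equality of the exponents then forces $R=\Lambda'(s)$ for one of at most $d-2$ zeros $s\in(0,1)$.

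(b) The sources with all $\rho_x>0$ and nonuniform $p_X$ form an open dense set. For them $\Lambda(1)=\log|\X|>\Lambda'(0)$, so $\Lambda$ is strictly convex. Intersect this set with the sets of Lemma~\ref{lemm:mixed}(i) for all rational $s\in(0,1)$. The intersection is residual. For each source in it, $\{s\in(0,1):\Lambda^\infty(s)>\Lambda(s)\}$ is dense, and it is open by semicontinuity. The map $\Lambda'$ is a homeomorphism from $(0,1)$ onto $(H(X|E)_\rho,R_{\mathrm c})$, and $s$ is the unique maximizer at $R=\Lambda'(s)$. The claim follows from \eqref{eq:crit}.

(c) Take the source of Lemma~\ref{lemm:mixed}(ii). The convex function $\Lambda^\infty$ agrees with $\Lambda$ at $0$, and at $1$ by \eqref{eq:endpoint}. If $\Lambda$ were linear, this would give $\Lambda^\infty\le\Lambda$, a contradiction. So $\Lambda$ is strictly convex, and \eqref{eq:crit} gives the claim at $R=\Lambda'(s)$.

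The last assertion follows from (b), from (c) after embedding $E$ into a larger space, and from Corollary~\ref{coro:exact}(a).
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For sources in $\T$, the Petz--R\'enyi strong converse of \cite{SGC22} holds for every hash function and gives the optimal exponent. For general sources, $\frac12\Eu\le\Eo\le\Eu$, and neither constant can be improved. The optimal exponent is always approached by applying a fixed function to blocks of the source and then hashing at random.

Our formula for general sources is regularized, and we do not have a single-letter expression for it. On $\T$, and on the interval of Theorem~\ref{theo:family}(a), the exponent in Corollary~\ref{coro:n} is exact. We do not know whether $\Lambda^\infty(s)=sH^\sharp_{1-s}(X|E)_\rho$ holds for every source.

\appendix
\section{Auxiliary Proofs}\label{sec:proofs}

\subsection{Proof of tightness for equiangular states}\label{sec:proof_equi}

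The proof splits a Schur multiplier into two equal factors. This step was suggested by Vyb\'iral's variant of the Schur product theorem \cite{Vyb20}, although that theorem is not used.

\begin{proof}[Proof of Lemma~\ref{lemm:equi}]
Let $k=|\X|\ge2$ and let $\gamma$ be the common inner product. Write $\Gamma(\gamma)$ for the $k\times k$ matrix with diagonal entries $1$ and all other entries $\gamma$. Its eigenvalues are $1+(k-1)\gamma$ and $1-\gamma$. If $\gamma\in\{-\frac1{k-1},0,1\}$, then $\rho_E$ is a multiple of its support projection. It then commutes with every $\rho_x$, and the claim holds. Assume from now on that $\gamma$ is none of these values.

Put $u_x=\psi_x/\sqrt k$, so that $\rho_x=|u_x\rangle\langle u_x|$. The Gram matrix of the $u_x$ is $G=\Gamma(\gamma)/k>0$, and
\[
F:=\big(\langle u_x|\rho_E^s|u_y\rangle\big)_{x,y}=G^{1+s}=\theta\,\Gamma(\gamma')
\]
for some $\theta>0$. Here $\gamma'$ is determined by $r(\gamma')=r(\gamma)^{1+s}$, where $r(\gamma)=\frac{1+(k-1)\gamma}{1-\gamma}$. Since $r$ is increasing and $r(0)=1$, we have $0<\gamma/\gamma'<1$.

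Set $t=\sqrt{\gamma/\gamma'}$ and $\eta=t\gamma'$. Then $t\eta=\gamma$, and $\eta$ lies between $\gamma$ and $\gamma'$. So $M:=\Gamma(\eta)/k$ is positive definite. Choose vectors $v_x$ with Gram matrix $M$, and let
\[
\omega_x=|v_x\rangle\langle v_x|,\qquad w=k\theta\,\one .
\]
The cost of this ensemble is $k^{1+s}\theta=\sum_x\Tr[\rho_E^s\rho_x^\alpha]$. It remains to verify \eqref{eq:dom}, and by continuity we may assume that all $g_x>0$.

For a $k\times k$ matrix $N$, let $N[\kappa]$ be the block matrix $(N_{xy}\,g_x^{1/2}\kappa g_y^{1/2})_{x,y}$. The operator $V=\sum_xg_x^{1/2}\otimes|u_x\rangle\langle x|$ satisfies
\[
VV^\dagger=\sum_xg_x\otimes\rho_x,\qquad V^\dagger V=G[\one]>0,\qquad V^\dagger(\kappa\otimes\rho_E^s)V=F[\kappa]\ge0 .
\]
Since $(VV^\dagger)^\alpha=V(V^\dagger V)^{-s}V^\dagger$, the left side of \eqref{eq:dom} is $\Tr(F[\kappa]\,G[\one]^{-s})$. In the same way, the right side is $k\theta\Tr(M[\kappa]\,M[\one]^{-s})$.

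Let $\Psi$ multiply all off-diagonal blocks by $t$. It is a convex combination of the identity map and the block pinching, so it is unital, positive and self-adjoint for the trace inner product. By the choice of $t$ and $\eta$, we have $\Psi(M[\one])=G[\one]$ and $\Psi(F[\kappa])=k\theta M[\kappa]$. Hence, by (F3),
\[
\Tr\big(F[\kappa]\,G[\one]^{-s}\big)\le\Tr\big(F[\kappa]\,\Psi(M[\one]^{-s})\big)=k\theta\Tr\big(M[\kappa]\,M[\one]^{-s}\big).\qedhere
\]
\end{proof}

\subsection{Proof of the merging inequality}\label{sec:proof_merge}

\begin{proof}[Proof of Lemma~\ref{lemm:merge}]
Let $V=(A^{1/2},B^{1/2})$, defined on $\supp A\oplus\supp B$. Then $VV^\dagger=A+B$ and $V^\dagger V=D+O$. Here $D=A\oplus B>0$, and $O$ has zero diagonal blocks and off-diagonal blocks $A^{1/2}B^{1/2}$ and $B^{1/2}A^{1/2}$. For $\delta>0$, operator convexity gives the tangent inequality
\[
(D+\delta+O)^{-s}\ge(D+\delta)^{-s}+\frac{\mathrm d}{\mathrm dt}(D+\delta+tO)^{-s}\Big|_{t=0}.
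\]
By the divided-difference formula for derivatives of matrix functions \cite[Chapter V]{Bha97}, the derivative has zero diagonal blocks, and its upper right block is
\[
\sum_{i,j}\frac{(a_i+\delta)^{-s}-(b_j+\delta)^{-s}}{a_i-b_j}\sqrt{a_ib_j}\,P_iQ_j .
\]
The quotient is read as a derivative when $a_i=b_j$. Multiply by $V$ on the left and by $V^\dagger$ on the right, and let $\delta\downarrow0$. We obtain
\[
(A+B)^\alpha\ge A^\alpha+B^\alpha-\sum_{i,j}\mu(a_i,b_j)(P_iQ_j+Q_jP_i).
\]
Taking the trace against $\tau$ proves the lemma.
\end{proof}

\subsection{Proof of the mixed-state separations}\label{sec:proof_mixed}

Multiplying all $\rho_x$ by one positive constant does not change the sign of $\re W$. We therefore ignore normalization when checking \eqref{eq:test}.

\begin{proof}[Proof of Lemma~\ref{lemm:mixed}(i)]
The set is open, because $\Lambda_g(s)-m\Lambda(s)$ is continuous in the source for each fixed $g$ on $\X^m$. We prove density in two steps. Let $0,1,2\in\X$, and put
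\[
\phi(t):=\Tr\big[\rho_E^s\,\rho_0^{\alpha/2+it}\rho_1^{\alpha/2-it}\big].
\]

\emph{Step 1: perturbing the source.} After an arbitrarily small perturbation, all $\rho_x$ are positive definite and $\rho_0,\rho_1$ do not commute. Then
\[
2i\im\phi(0)=\Tr\big(\rho_E^s\,[\rho_0^{\alpha/2},\rho_1^{\alpha/2}]\big)
\]
is a nonzero linear functional of $\rho_E^s$. Perturbing $\rho_2$ moves $\rho_E^s$ over an open set, so we can arrange that $\phi(0)\notin\mathbb R$. Keeping these open conditions, perturb the eigenvalues of $\rho_0$ and $\rho_1$ so that their logarithms are rational. Now $\phi$ is a trigonometric polynomial with some period $T$.

The modulus $|\phi|$ is not constant on $\mathbb R$. Otherwise $\phi$ would be a single term $\phi(0)\e^{ict}$ with $c$ real, and $\phi(i\alpha/2)=\Tr[\rho_E^s\rho_1^\alpha]>0$ would make $\phi(0)$ real. Hence the set $S\subset\mathbb R$ of maximizers of $|\phi|$ is countable.

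For small $\ell$, replace $\rho_0$ by $\e^\ell\rho_0$ and $\rho_2$ by $\rho_2-(\e^\ell-1)\rho_0$. This preserves $\rho_E$ and multiplies $\phi(t)$ by $\e^{\ell\alpha/2}\e^{i\ell t}$. For each $t\in S\setminus\{0\}$, only countably many $\ell$ make the new value positive, and for $t=0$ none does. We may therefore assume that $|\phi|$ is periodic, that $S$ is countable, and that
\begin{equation}\label{eq:phase}
u(t):=\frac{\phi(t)}{\max_{\mathbb R}|\phi|}\ne1\qquad\text{for all }t\in S .
\end{equation}

\emph{Step 2: finding two strings.} We use the classical Fourier integral
\[
\frac{\sinh(sy/2)}{\sinh(y/2)}=\int_{\mathbb R}\beta(t)\e^{ity}\,\mathrm dt,\qquad\beta(t):=\frac{\sin\pi s}{\cosh2\pi t+\cos\pi s}>0 .
\]
With $y=\log(a/b)$ it gives $\mu(a,b)=\int\beta(t)\,a^{\alpha/2+it}b^{\alpha/2-it}\,\mathrm dt$. Exchanging $\rho_0$ and $\rho_1$ conjugates $\phi(t)$. Therefore
\[
W(0^{l+m}1^l,\,1^{l+m}0^l)=\int\beta(t)\,|\phi(t)|^{2l}\phi(t)^m\,\mathrm dt .
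\]
Suppose that the real part is nonnegative for all $l,m\ge1$. Let $\nu_l$ be the probability measure with density proportional to $\beta|\phi|^{2l}$. By periodicity,
\[
\nu_l\big([jT,(j+1)T]\big)\le\frac{\max_{[jT,(j+1)T]}\beta}{\min_{[0,T]}\beta},
\]
which is summable over $j\in\mathbb Z$. So a subsequence of $(\nu_l)$ converges weakly to a probability measure $\nu$. For each $\delta>0$ we have $\nu_l(|u|<1-\delta)\to0$, so $\nu$ is concentrated on $S$. Our supposition gives
\[
r_m:=\re\int u^m\,\mathrm d\nu\in[0,1]\qquad(m\ge1).
\]

Let $\lambda$ be the average of the images of $\nu$ under $u$ and $\bar u$. It is a purely atomic probability measure on the unit circle, and $r_m=\int\zeta^m\,\mathrm d\lambda(\zeta)$. By \eqref{eq:phase}, $\lambda(\{1\})=0$. Dominated convergence gives, as in Wiener's lemma,
\[
\frac1N\sum_{m=1}^Nr_m\to\lambda(\{1\})=0,\qquad\frac1N\sum_{m=1}^Nr_m^2\to\sum_\zeta\lambda(\{\zeta\})^2>0 .
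\]
This contradicts $r_m^2\le r_m$. So some pair of strings has $\re W<0$, and \eqref{eq:test} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:mixed}(ii)]
Take $\rho_0=A$ and $\rho_1=\delta B$ with $0<\delta<1/4$, where
\[
A=\begin{pmatrix}2&-i&0\\i&2&0\\0&0&0\end{pmatrix},\qquad B=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}.
\]
The nonzero eigenvalues of $A$ are $1$ and $3$, and those of $B$ are $2$ and $2\pm\sqrt2$. Let $v=(0,0,1)^{\mathsf T}$, and put
\[
P=\one-|v\rangle\langle v|,\qquad\tau=(A+\delta B)^s,\qquad z=\Tr[\tau PB^\alpha].
\]
As $\delta\to0$, $z\to\Tr[A^sB^\alpha]>0$.

We first show that $z\notin\mathbb R$ for small $\delta$. We have
\[
z=\Tr[\tau B^\alpha]-\langle v|B^\alpha|v\rangle\langle v|\tau|v\rangle-\langle v|B^\alpha P\tau|v\rangle ,
\]
and the first two terms are real. Since $\tau$ commutes with $A+\delta B$ and $Av=0$, we have $A\tau v=\delta(\tau B-B\tau)v$. Hence $P\tau v=\delta(A^{-\alpha}Bv+o(1))$. The imaginary part of the vector $A^{-\alpha}Bv$ is $\frac12(1-3^{-\alpha})(1,0,0)^{\mathsf T}$, and $B^\alpha$ is real. Thus
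\[
\im z=-\frac\delta2(1-3^{-\alpha})(B^\alpha)_{31}+o(\delta),\qquad(B^\alpha)_{31}=\frac{(2+\sqrt2)^\alpha+(2-\sqrt2)^\alpha}4-\frac{2^\alpha}2 .
\]
The last number is negative by strict concavity. So for small $\delta$ the argument of $z$ is small and nonzero, and some $n\ge1$ satisfies $\re z^n\le-\frac12|z|^n$.

Next we estimate $W(0^n,1^n)$. For $b<a$ and $r=b/a$ we have $\mu(a,b)=b^\alpha\frac{1-r^s}{1-r}$, so
\[
|\mu(a,b)-b^\alpha|\le b^\alpha r^s=ba^{-s}.
\]
The nonzero eigenvalues of $A^{\otimes n}$ are at least $1$, and those of $(\delta B)^{\otimes n}$ are at most $(4\delta)^n$. With rank-one eigenprojections, $W$ has $6^n$ terms, and each trace in it has modulus at most $\|\tau\|_\infty^n\le4^n$. Therefore
\[
\big|W(0^n,1^n)-\delta^{\alpha n}z^n\big|\le(96\,\delta)^n .
\]
Choose $\delta$ so small that also $96\,\delta<\frac14\delta^\alpha|z|$. Then $\re W(0^n,1^n)<0$ for the $n$ found above, and \eqref{eq:test} applies.
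\end{proof}

\subsection{Proof of the sharpness of the general bounds}\label{sec:proof_family}

The coset calculation below is an instance of the duality between privacy amplification and linear coding; see \cite{Renes18}.

\begin{proof}[Proof of Theorem~\ref{theo:family}]
Put $(q_0,q_1)=(1-p,p)$ and $(\lambda_0,\lambda_1)=(\frac{1-p}L,p)$, so that $q_1<q_0$ and $\lambda_1>\lambda_0$. The state $\rho_E$ is diagonal, with eigenvalue $\lambda_1$ on $|0\rangle$ and $\lambda_0$ on the other basis vectors. Hence
\[
\Lambda(s)=s\log2L+\log\sum_yq_y\lambda_y^s,\qquad\widetilde\Lambda(s)=s\log2L+\alpha\log\sum_yq_y\lambda_y^{s/\alpha}.
\]
By the strict Jensen inequality, $\widetilde\Lambda>\Lambda$ on $(0,1)$. Differentiation shows that $\widetilde\Lambda$ is strictly convex and that $\widetilde\Lambda'(0)=\Lambda'(0)$.

For $\by\in\mathbb F_2^n$ write $q(\by)=\prod_iq_{y_i}$, and use the same convention for other pairs of numbers. Let $|\by;\mathbf j\rangle$ be the product vector with factor $|0\rangle$ where $y_i=1$ and factor $|j_i\rangle$ elsewhere. For fixed $\mathbf j$, these are orthonormal eigenvectors of $\rho_E^{\otimes n}$ with eigenvalues $\lambda(\by)$, and
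\[
|\psi_{\mathbf b,\mathbf j}\rangle=\sum_\by(-1)^{\mathbf b\cdot\by}\sqrt{q(\by)}\,|\by;\mathbf j\rangle .
\]
Let $C\subseteq\mathbb F_2^n$ be a subspace of dimension $k$, and define $g(\mathbf b,\mathbf j)=(\mathbf b+C^\perp,\mathbf j)$. This function has $2^kL^n$ equally likely values. Averaging over a coset of $C^\perp$ removes exactly the matrix entries between different cosets of $C$. So Eve's state given a value of $g$ is a direct sum of rank-one blocks with traces $q(\by+C)$. It follows that
\begin{equation}\label{eq:coset}
\e^{\Lambda_g(s)}=(2^kL^n)^s\sum_\by q(\by)\,\lambda(\by)^s\,q(\by+C)^{-s},\qquad s\in[0,1].
\end{equation}

(a) Let $\Sigma=\sum_yq_y\lambda_y^{s/\alpha}$, and define the distribution $t_y=q_y\lambda_y^{s/\alpha}/\Sigma$. As $s$ runs over $(0,1)$, the ratio $t_1/t_0$ increases from $q_1/q_0<1$ to infinity. Let $s_0$ be the point where it equals $1$, and fix $s\in(0,s_0)$. Then $t_y\propto q_y^\theta$ for some $\theta\in(0,1)$.

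Let $H(t)$ be the Shannon entropy of $t$. Choose $C$ uniformly among the subspaces of dimension $k=\lfloor n(1-H(t)/\log2)\rfloor$. Each nonzero vector lies in $C$ with probability at most $2^{k-n}=\e^{-nH(t)+O(1)}$. If $\by$ has weight $\lfloor nt_1\rfloor$, then $t(\by)=\e^{-nH(t)+O(1)}$, and subadditivity of $a\mapsto a^\theta$ gives
\[
\mathbb E_C\,q(\by+C)^\theta\le q(\by)^\theta+2^{k-n}\sum_{\by'}q(\by')^\theta=q(\by)^\theta\Big(1+\frac{2^{k-n}}{t(\by)}\Big)=O(1)\,q(\by)^\theta .
\]
By convexity of $a\mapsto a^{-s/\theta}$, we get $\mathbb E_C\,q(\by+C)^{-s}\ge\e^{-O(1)}q(\by)^{-s}$. There are $\e^{nH(t)-o(n)}$ strings of this weight, and each satisfies $q(\by)^\alpha\lambda(\by)^s=(t(\by)\Sigma^n)^\alpha$. Keeping only these strings in \eqref{eq:coset}, we obtain
\[
\mathbb E_C\,\e^{\Lambda_g(s)}\ge(2L)^{ns}\,\e^{-nsH(t)}\,\e^{nH(t)}\,\e^{-n\alpha H(t)}\,\Sigma^{n\alpha}\,\e^{-o(n)}=\e^{n\widetilde\Lambda(s)-o(n)} .
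\]
Together with \eqref{eq:chain}, this proves $\Lambda^\infty=\widetilde\Lambda$ on $(0,s_0)$.

Set $R_0=\widetilde\Lambda'(s_0)$. Every $R\in(H(X|E)_\rho,R_0)$ equals $\widetilde\Lambda'(s)$ for some $s\in(0,s_0)$. The concave function maximized in Theorem~\ref{theo:exp} has derivative zero at this $s$, so $\Eo(R)=sR-\widetilde\Lambda(s)$. By convexity of $\widetilde\Lambda$, this value is $\Es(R)$. It is strictly smaller than $sR-\Lambda(s)\le\Eu(R)$.

(b) With $n=1$ and $k=0$, \eqref{eq:coset} gives $\e^{\Lambda_g(s)}=1-p+pL^s\ge pL^s$. By Theorem~\ref{theo:exp}, $\Eo(\log2L)\le\log(2/p)$. On the other hand, taking $s=1$ and using $L\ge p^{-2}$,
\[
\Eu(\log2L)\ge-\log\Big(p^2+\frac{(1-p)^2}L\Big)\ge\log\frac1{2p^2}.
\]
So the upper limit of the ratio as $p\to0$ is at most $1/2$. By \eqref{eq:SD}, the ratio is always at least $1/2$.
\end{proof}

\end{document}
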